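# An Elementary Proof of Asymptotic Normality for Generalized Look-Ahead Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun, Li and Stachurski showed that the generalized look-ahead density estimator is asymptotically normal in $L_2$, provided that the simulated Markov process is $V$-uniformly ergodic and the squared $L_2$ norm of the conditional density is bounded by $V$. We give a short proof of this theorem under the same hypotheses, for every initial distribution. The proof rests on one Taylor expansion and one second moment bound. It uses no earlier central limit theorem, no martingale theory and no coupling. We also record a brief proof of their $L_1$ consistency theorem for ergodic processes.

## 1 Introduction

Many densities in economics and operations research are averages of a known conditional density against a distribution that can be explored only by running a Markov process. A natural way to compute such a density is to average the conditional density along a simulated path. (See, for example, Gelfand and Smith (1990), Henderson and Glynn (2001), or Stachurski and Martin (2008).)

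Braun, Li and Stachurski (2011), henceforth BLS, call this average the generalized look-ahead estimator. Their main theorem states that, under $V$-uniform ergodicity and a second moment condition, its scaled error converges in distribution to a Gaussian element of $L_2$.<sup>1</sup>

Results of this kind are usually deduced from another central limit theorem for dependent variables. BLS combine the scalar Markov chain theorem of Meyn and Tweedie (2009) with coupling and tightness arguments. Alternatives are martingale approximation (Gordin and Lifšic, 1978; Kurtz, 1981) and general Hilbert space theorems for stationary sequences (Merlevède, Peligrad and Utev, 1997; Dedecker and Merlevède, 2003). The Hilbert space theorem for geometrically ergodic chains is also the subject of Stachurski (2009).

In this paper we work directly from the definition of $V$-uniform ergodicity. With one explicit weight inserted, the characteristic function of the error obeys the same one-step recursion as in the textbook proof for independent variables. The weight borrows from Nagaev (1957) and from the perturbed test functions of Papanicolaou, Stroock and Varadhan (1977), as explained in section 5.

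In summary, we:

1. prove the asymptotic normality theorem of BLS under its original hypotheses, without quoting any limit theorem for dependent variables, and
2. obtain their consistency theorem from the scalar ergodic theorem and Scheffé's lemma.

<sup>1</sup> References to BLS are to the 2011 working paper. We have not had access to the proofs in the 2012 journal version or in Stachurski (2009).

## 2 Definitions

Throughout, $(\mathbb Y,\mathcal Y,\mu)$ is a $\sigma$-finite measure space with $\mathcal Y$ countably generated, so the real spaces $L_1(\mu)$ and $L_2(\mu)$ are separable. We write $\|\cdot\|_1$ for the norm of $L_1(\mu)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. Vector-valued integrals are Bochner integrals. A random element $G$ of $L_2(\mu)$ is *centered Gaussian with covariance operator* $C$ if $\langle h,G\rangle\sim N(0,\langle h,Ch\rangle)$ for all $h$, where $C$ is self-adjoint.

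Let $P$ be a stochastic kernel on an arbitrary measurable space $(\mathbb X,\mathcal X)$. For a measure $\nu$ and a scalar or vector-valued function $f$, put
$$\nu(f):=\int f\,d\nu \qquad\text{and}\qquad P^tf(x):=\int f(x')\,P^t(x,dx'),$$
with $P^0f=f$. A process $(X_t)_{t\ge0}$ is *$P$-Markov* if $P(X_t,\cdot)$ is the conditional law of $X_{t+1}$ given $X_0,\dots,X_t$. The symbol $\mathbf E_x$ denotes expectation when $X_0=x$.

The kernel is *ergodic* if it has a stationary distribution $\phi$ and $P^t(x,\cdot)\to\phi$ in total variation for every $x$. The ergodic theorem then gives, for any initial distribution and any real $f$ with $\phi(|f|)<\infty$,
$$\frac1n\sum_{t=1}^n f(X_t)\to\phi(f)\quad\text{almost surely.}\tag{1}$$
This standard fact, which BLS also take as given, is needed only for consistency.

An ergodic kernel is *$V$-uniformly ergodic* if $V:\mathbb X\to[1,\infty)$ is measurable with $\phi(V)<\infty$, and there are constants $L<\infty$ and $\lambda\in(0,1)$ such that
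$$\sup_{|f|\le V}|P^tf(x)-\phi(f)|\le L\lambda^tV(x)\qquad(x\in\mathbb X,\ t\ge0).\tag{2}$$
Finiteness of $\phi(V)$ is implicit in the definition used by BLS, since $f=V$ is allowed. Including $t=0$ costs nothing, since we may take $L\ge1+\phi(V)$.

## 3 Methodology

Let $q:\mathbb Y\times\mathbb X\to\mathbb R_+$ be jointly measurable, with $q(\cdot\,|\,x)$ a probability density with respect to $\mu$ for each $x$. Let $\phi$ be the stationary distribution of $P$, and let $(X_t)_{t\ge0}$ be $P$-Markov. The target density and its estimator are
$$\psi(y)=\int q(y\,|\,x)\,\phi(dx)\qquad\text{and}\qquad \psi_n(y)=\frac1n\sum_{t=1}^nq(y\,|\,X_t).\tag{3}$$
Setting $T(x):=q(\cdot\,|\,x)-\psi$, we can write the scaled error as
$$Y_n:=\sqrt n\,(\psi_n-\psi)=n^{-1/2}\sum_{t=1}^nT(X_t).$$

### 3.1 An Example

The independent case shows the plan of the proof. Suppose that the $X_t$ are IID draws from $\phi$ and that $\tau:=\langle h,T\rangle$ is square integrable. With $\theta=n^{-1/2}$ and $s=\phi(\tau^2)/2$, the numbers
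$$m_t=\mathbf E\exp\{i\theta(\tau(X_1)+\dots+\tau(X_t))\}$$
satisfy $m_{t+1}=(1-s/n)m_t+o(1/n)$. After $n$ steps we get $m_n\to e^{-s}$.

For a Markov process this recursion fails, because the conditional law of the next summand depends on the current state. We restore it by placing a factor
$$1+i\theta a(X_t)-\theta^2b(X_t)$$
inside the expectation. The function $a$ cancels the state dependence of order $\theta$, and $b$ cancels that of order $\theta^2$. The factor tends to one, so it does not affect the limit.

## 4 Results

The two theorems below are those of BLS, with the same numbering. In both, the distribution of $X_0$ is arbitrary.

**Theorem 4.1.** *If $P$ is ergodic, then $\|\psi_n-\psi\|_1\to0$ almost surely, and $\|\mathbf E\psi_n-\psi\|_1\to0$.*

For the main theorem, let $(X_t^*)$ be a stationary $P$-Markov process and write $T_t^*:=T(X_t^*)$. Define $C$ by
$$\langle g,Ch\rangle=\mathbf E\langle g,T_1^*\rangle\langle h,T_1^*\rangle+\sum_{t\ge2}\mathbf E\langle g,T_1^*\rangle\langle h,T_t^*\rangle+\sum_{t\ge2}\mathbf E\langle h,T_1^*\rangle\langle g,T_t^*\rangle\tag{4}$$
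for $g,h\in L_2(\mu)$.

**Theorem 4.2.** *Suppose that $P$ is $V$-uniformly ergodic and that*
$$\int q(y\,|\,x)^2\,\mu(dy)\le V(x)\qquad(x\in\mathbb X).\tag{5}$$
*Then (4) defines a positive trace class operator $C$ on $L_2(\mu)$, and $\sqrt n(\psi_n-\psi)$ converges in distribution in $L_2(\mu)$ to a centered Gaussian $G$ with covariance operator $C$.*

The proof uses only three properties of $T$: it is measurable, $\phi(T)=0$, and $\|T\|^2/V$ is bounded. It therefore applies to any map with these properties and with values in a separable real Hilbert space. In particular, the scalar central limit theorem that BLS quote is proved along the way.

## 5 Discussion

The proof in BLS has four components: a coupling that reduces the problem to a stationary start, the scalar Markov chain central limit theorem, two further theorems of Meyn and Tweedie that yield $V^{1/2}$-uniform ergodicity, and a construction of compact sets for tightness. Here the coupling disappears, because all estimates are made from a fixed initial state. The scalar theorem gives way to the recursion of section 3.1, and $V^{1/2}$-uniform ergodicity to one use of the Cauchy–Schwarz inequality. The compact sets give way to a single bound on the part of $Y_n$ outside a finite-dimensional subspace.<sup>2</sup>

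The shortest alternative known to us is martingale approximation. (For a recent account of the scalar case, see Brown, Rosenthal and Zhou (2026, section 2.1).) That route also starts from the series $a=\sum_{t\ge1}P^t\tau$. It must then invoke a martingale central limit theorem, use an ergodic theorem to handle the conditional variances, deal with the nonstationary start, and match the martingale variance with (4). Lemma 6.2 replaces all four steps, and the variance appears in the form (4) at once.

The ideas behind the argument have well-known sources. Studying characteristic functions through the operator $f\mapsto P(e^{i\theta\tau}f)$ goes back to Nagaev (1957). His method seeks an exact leading eigenfunction by spectral perturbation. This is delicate for unbounded $\tau$, since the operator need not be norm continuous in $\theta$ on the $V$-weighted space (Hervé and Pène, 2010, section 3). Our weight is an approximate eigenfunction, built from two correctors in the manner of Papanicolaou, Stroock and Varadhan (1977). What makes the proof short is that the error need only vanish pointwise while remaining dominated by $V$, which Taylor's formula supplies.

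The final passage from finite-dimensional projections to $L_2(\mu)$ is standard, and covariance bounds like lemma 6.3 are familiar from the Hilbert space literature cited in section 1. The proof of theorem 4.1 is the Fubini–Scheffé argument associated with Glick (1974).

<sup>2</sup> This also avoids a difficulty in the proof of lemma 6.4 of the working paper, where the Cauchy–Schwarz inequality is applied to each coordinate without its square roots. With the roots restored, the resulting coordinatewise bounds need not be summable.

## 6 Technical Appendix

Apart from basic integration theory, and (1) in section 6.1, the proofs use three textbook facts.

- **(F1)** Random vectors in $\mathbb R^k$ converge in distribution to $Z$ if their characteristic functions converge pointwise to that of $Z$ (Dudley, 2002, section 9.8).
- **(F2)** Random elements $Y_n$ of a separable metric space converge in distribution to $G$ if $\mathbf EF(Y_n)\to\mathbf EF(G)$ for every bounded 1-Lipschitz function $F$ (Dudley, 2002, theorem 11.3.3).
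- **(F3)** Let $C$ be a bounded, positive, self-adjoint operator on a separable Hilbert space, with $\sum_j\langle e_j,Ce_j\rangle<\infty$ for some orthonormal basis. Then $C$ is trace class: it has an orthonormal basis of eigenvectors, with nonnegative summable eigenvalues (Reed and Simon, 1980, sections VI.5–VI.6).

### 6.1 Proof of theorem 4.1

For each $y$ with $\psi(y)<\infty$, applying (1) to $q(y\,|\,\cdot)$ gives $\psi_n(y)\to\psi(y)$ almost surely. By joint measurability and Fubini's theorem, with probability one this convergence holds for $\mu$-almost every $y$. Since $\psi_n$ and $\psi$ are densities, dominated convergence gives, almost surely,
$$\|\psi_n-\psi\|_1=2\int(\psi-\psi_n)^+\,d\mu\to0.$$
As $\|\psi_n-\psi\|_1\le2$, we also have $\|\mathbf E\psi_n-\psi\|_1\le\mathbf E\|\psi_n-\psi\|_1\to0$. $\square$

### 6.2 Proof of theorem 4.2

We say that a measurable function $f$ on $\mathbb X$ is $O(W)$ if $|f|\le KW$ for some constant $K$. A sequence is *uniformly* $O(W)$ if one constant serves for all its terms. By (2), the sequence $(P^tV)$ is uniformly $O(V)$, which ensures that the expectations below are finite.

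Jensen's inequality, (3) and (5) give $\|\psi\|^2\le\phi(V)$. By Fubini's theorem, each $\langle h,T\rangle$ is measurable with $\phi$-integral zero. Since $L_2(\mu)$ is separable, $T$ itself is measurable, and
$$\phi(T)=0,\qquad \|T\|\le K_0V^{1/2},\qquad\text{where }K_0:=1+\phi(V)^{1/2}.$$

The first lemma collects two consequences of (2).

**Lemma 6.1.**

1. *If real functions $f_n$ are uniformly $O(V)$ and converge pointwise to $f$, then $n^{-1}\sum_{t=0}^nP^tf_n(x)\to\phi(f)$ for every $x$.*
2. *The function $B:=\sum_{t\ge0}\|P^tT\|$ is $O(V^{1/2})$.*

*Proof.* Suppose that $|f_n|\le KV$. By (2), the sum in part 1 differs from $(n+1)\phi(f_n)$ by at most $KLV(x)/(1-\lambda)$. Moreover, $\phi(f_n)\to\phi(f)$ by dominated convergence.

For part 2, let $\nu:=P^t(x,\cdot)-\phi$. Its total variation measure satisfies $|\nu|(\mathbb X)\le2$, and (2) says that $|\nu|(V)\le L\lambda^tV(x)$. Since $\phi(T)=0$, the Cauchy–Schwarz inequality gives
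$$\|P^tT(x)\|=\|\nu(T)\|\le K_0\,|\nu|(V^{1/2})\le K_0\,\big(2L\lambda^tV(x)\big)^{1/2}.$$
Now sum over $t$. $\square$

Put $U:=\sum_{t\ge1}P^tT$. Both $\|T\|$ and $\|U\|$ are at most $B$, and $\phi(B^2)<\infty$. Conditioning on $X_1^*$ shows that the series in (4) converge absolutely, and that
$$\langle g,Ch\rangle=\phi\big(\langle g,T\rangle\langle h,T\rangle+\langle g,T\rangle\langle h,U\rangle+\langle h,T\rangle\langle g,U\rangle\big).\tag{6}$$
This is a bounded symmetric bilinear form, so $C$ is a bounded self-adjoint operator. For any orthonormal basis $(e_j)$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_j|\langle e_j,Ce_j\rangle|\le3\phi(B^2)<\infty.\tag{7}$$

The next lemma is the main step.

**Lemma 6.2.** *For all $x\in\mathbb X$ and $h\in L_2(\mu)$, we have $\mathbf E_xe^{i\langle h,Y_n\rangle}\to e^{-\langle h,Ch\rangle/2}$.*

*Proof.* Define
$$\tau:=\langle h,T\rangle,\qquad a:=\sum_{t\ge1}P^t\tau=\langle h,U\rangle,\qquad w:=\tfrac12\tau^2+\tau a,$$
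$$s:=\phi(w),\qquad b:=\sum_{t\ge1}(P^tw-s).$$
By (6), $s=\langle h,Ch\rangle/2$. By lemma 6.1, $\tau$ and $a$ are $O(V^{1/2})$. Hence $w$ is $O(V)$, and so is $b$, by (2). The series for $a$ and $b$ converge absolutely with $O(V)$ bounds, so we may apply $P$ term by term. This gives
$$P(\tau+a)=a\qquad\text{and}\qquad P(w+b)=s+b.\tag{8}$$

Let $\theta:=n^{-1/2}$ and $v_n:=1+i\theta a-\theta^2b$. Expanding the exponential, we obtain
$$e^{i\theta\tau}v_n=1+i\theta(\tau+a)-\theta^2(w+b)+\theta^2r_n,\tag{9}$$
where
$$r_n=\theta^{-2}\rho_2(\theta\tau)+i\theta^{-1}a\,\rho_1(\theta\tau)-b\,\rho_0(\theta\tau),\qquad \rho_j(z):=e^{iz}-\sum_{l=0}^j\frac{(iz)^l}{l!}.$$
For real $z$, Taylor's formula gives $|\rho_j(z)|\le\min\{2|z|^j,\,|z|^{j+1}\}$. The first bound shows that $|r_n|\le2(\tau^2+|a\tau|+|b|)$, and the second that $r_n\to0$ pointwise. Also, $|v_n-1|\le\theta(|a|+|b|)$. Therefore
$$f_n:=|r_n|+|s|\,|v_n-1|$$
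is uniformly $O(V)$ and tends to zero pointwise.

Applying $P$ to (9) and using (8) yields the key identity
$$P(e^{i\theta\tau}v_n)=v_n-\frac sn+\frac1nPr_n.\tag{10}$$
For fixed $n$, set $Z_t:=\exp\{i\theta\sum_{j=1}^t\tau(X_j)\}$, with $Z_0=1$, and $m_t:=\mathbf E_x[Z_t\,v_n(X_t)]$. By the Markov property, $m_{t+1}=\mathbf E_x[Z_t\,P(e^{i\theta\tau}v_n)(X_t)]$. Substituting (10), we get
$$m_{t+1}-\Big(1-\frac sn\Big)m_t=\frac1n\,\mathbf E_x\Big[Z_t\,\big(s(v_n-1)+Pr_n\big)(X_t)\Big].$$
Since $|Z_t|=1$, the right-hand side has modulus at most $n^{-1}\big(|s|\,P^t|v_n-1|+P^{t+1}|r_n|\big)(x)$. Iterating over $t=0,\dots,n-1$, and using $|1-s/n|^j\le e^{|s|}$ for $0\le j\le n$, we find that
$$\Big|m_n-\Big(1-\frac sn\Big)^nm_0\Big|\le\frac{e^{|s|}}n\sum_{t=0}^nP^tf_n(x).$$
This tends to zero by lemma 6.1. As $m_0=v_n(x)\to1$, it follows that $m_n\to e^{-s}$.

Finally, $Z_n=e^{i\langle h,Y_n\rangle}$, and
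$$|m_n-\mathbf E_xZ_n|\le\theta\,P^n(|a|+|b|)(x)\to0,$$
because $P^nV(x)$ is bounded in $n$. $\square$

It remains to control $Y_n$ outside a finite-dimensional subspace.

**Lemma 6.3.** *For every $x\in\mathbb X$ and every orthogonal projection $R$ on $L_2(\mu)$,*
$$\limsup_{n\to\infty}\mathbf E_x\|RY_n\|^2\le2\,\phi(\|RT\|\,B).$$

*Proof.* For $j\le t$, the identity $R^*R=R$ and conditioning on $X_j$ give
$$\mathbf E_x\langle RT(X_j),RT(X_t)\rangle=\mathbf E_x\langle RT(X_j),(P^{t-j}T)(X_j)\rangle.$$
Expanding the square and summing first over $t\ge j$, we obtain
$$\mathbf E_x\|RY_n\|^2\le\frac2n\sum_{j=1}^n\sum_{t=j}^n\big|\mathbf E_x\langle RT(X_j),RT(X_t)\rangle\big|\le\frac2n\sum_{j=1}^nP^j(\|RT\|\,B)(x).$$
Since $0\le\|RT\|\,B\le B^2$ and $B^2$ is $O(V)$, the claim follows from lemma 6.1. $\square$

We can now complete the proof. Characteristic functions have modulus at most one, so lemma 6.2 forces $\langle h,Ch\rangle\ge0$ for all $h$. By (7) and (F3), $C$ is trace class, with an orthonormal basis of eigenvectors $(e_j)$ and summable eigenvalues $c_j\ge0$. Taking independent standard normal variables $\xi_j$, the series
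$$G:=\sum_jc_j^{1/2}\xi_je_j$$
converges in mean square and defines a centered Gaussian with covariance operator $C$.

Let $\Pi_k$ be the orthogonal projection onto the span of $\{e_j:j\le k\}$, and let $R_k:=I-\Pi_k$. Fix $x\in\mathbb X$. Lemma 6.2, applied to all $h$ in that span, and (F1) show that $\Pi_kY_n\to\Pi_kG$ in distribution when $X_0=x$. If $F$ is bounded and 1-Lipschitz on $L_2(\mu)$, then
$$|\mathbf E_xF(Y_n)-\mathbf EF(G)|\le\mathbf E_x\|R_kY_n\|+|\mathbf E_xF(\Pi_kY_n)-\mathbf EF(\Pi_kG)|+\mathbf E\|R_kG\|.$$
The middle term vanishes as $n\to\infty$, so lemma 6.3 gives
$$\limsup_{n\to\infty}|\mathbf E_xF(Y_n)-\mathbf EF(G)|\le\big(2\phi(\|R_kT\|\,B)\big)^{1/2}+\Big(\sum_{j>k}c_j\Big)^{1/2}.$$
As $k\to\infty$, the function $\|R_kT\|\,B$ tends to zero pointwise and is dominated by $B^2$. Hence the right-hand side tends to zero, and $\mathbf E_xF(Y_n)\to\mathbf EF(G)$ for every $x$.

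Integrating over the distribution of $X_0$ and using bounded convergence, we get $\mathbf EF(Y_n)\to\mathbf EF(G)$ for any initial distribution. Theorem 4.2 now follows from (F2). $\square$
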